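# METASTABILITY OF THE VISCOSITY APPROXIMATION METHOD WITH CONTRACTION-LIKE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aoyama proved strong convergence of the viscosity approximation method when the viscosity term is a contraction only with respect to the fixed point set. We determine when this convergence is uniform in the viscosity term and the initial point, for a class of iterations built on a Lipschitz continuous pseudo-contraction $T$ of a bounded closed convex set in a Hilbert space. If approximate fixed points of $T$ are close to fixed points, there is a common rate of convergence. Otherwise there is no common rate of metastability, even for nonexpansive viscosity terms. We also consider all deterministic methods which evaluate the two mappings on an infinite-dimensional Hilbert ball and find the viscosity solution for every nonexpansive $T$ and every contraction. None of them has a rate of metastability that is uniform over nonexpansive $T$ and contraction-like terms with a given constant $\theta\in(0,1)$. A method designed for one value of $\theta$ can have such a rate.

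*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 47J26, 03F10.

*Key words and phrases.* Viscosity approximation method, contraction-like mapping, metastability, regularity, lower bound.

## 1. Introduction

This paper asks how much quantitative information can be added to the convergence theorems of Aoyama [1]. We consider the sequence given by $x_1\in C$ and

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_nx_n \tag{1.1}$$

for $n\in\mathbb N$. Here $C$ is a bounded closed convex subset of a Hilbert space, the mappings $S_n\colon C\to C$ are quasinonexpansive with common fixed point set $F$, and $f\colon C\to C$ satisfies

$$\|f(x)-f(z)\|\le\theta\|x-z\|\qquad(x\in C,\ z\in F) \tag{1.2}$$

with $\theta<1$. The method goes back to Moudafi [17], who took $f$ to be a contraction. The weaker condition (1.2) is enough for strong convergence; see [1, 2, 3].

For contractions, much more is known. Effective rates of convergence are not available in general [19], but there are uniform rates of metastability in the sense of Tao [22]. Such rates were obtained by Kohlenbach [12] for a constant $f$ and by Körnlein [16] for the hybrid steepest descent method. Kohlenbach and Pinto [14] quantified a theorem of Suzuki [20]. They turned any rate for constant $f$, uniform in that constant, into a rate for contractions, and even for Meir–Keeler contractions with a given modulus. See [8, 9] for recent results. In these works the contractive condition holds at all pairs of points of $C$.

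We show that this theory does not extend to (1.2). Let $\{S_n\}$ be built on a Lipschitz continuous pseudo-contraction $T$ in the sense of (2.2) below; this covers the iteration in [1, Theorem 5.4]. For each such $T$ and each $\theta\in(0,1)$, exactly one of the following holds as $f$ and $x_1$ vary.

- Approximate fixed points of $T$ are close to $F$, and the sequences (1.1) have a common rate of convergence.
- The sequences (1.1) have no common rate of metastability, even if $f$ is also required to be nonexpansive.

The link between regularity and rates of convergence is familiar for Fejér monotone sequences [13]. The new point is that, under (1.2), metastability alone forces regularity.

The obstruction is not peculiar to (1.1). In infinite dimensions, when $T$ also varies, it affects every deterministic method which evaluates $T$ and $f$ and which, like (1.1), works for contractions of unknown constant. It disappears when the method may be designed for a given $\theta$.

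Section 2 contains definitions and lemmas. Section 3 proves the dichotomy (Theorem 3.1) and shows that it fails for general quasinonexpansive $T$. Section 4 applies it to the two problems treated in [1]. Section 5 gives the lower bound for arbitrary methods (Theorem 5.3) and the method that uses $\theta$ (Theorem 5.4).

## 2. Preliminaries

In what follows, $H$ is a real Hilbert space and $C$ is a bounded closed convex subset of $H$ with diameter $R>0$. We fix a sequence $\{\alpha_n\}$ in $(0,1]$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. We write $\mathrm F(T)$ for the fixed point set of $T$ and $\rightharpoonup$ for weak convergence. The metric projection $P_Kx$ onto a nonempty closed convex set $K$ is the unique point of $K$ such that

$$\langle x-P_Kx,\,y-P_Kx\rangle\le0\qquad(y\in K). \tag{2.1}$$

A mapping $f\colon C\to C$ satisfying (1.2) is a *$\theta$-contraction with respect to $F$* [2]. If $F$ is nonempty, closed and convex, then $P_F\circ f$ has a unique fixed point, which we call the *viscosity solution*.

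A mapping $T\colon C\to C$ is a *pseudo-contraction* if $I-T$ is monotone. Every nonexpansive mapping is one. Suppose that $\mathrm F(T)\ne\emptyset$. Then $T$ is *quasinonexpansive* if $\|Tx-z\|\le\|x-z\|$ for $x\in C$ and $z\in\mathrm F(T)$. It is *regular* if $x_k-Tx_k\to0$ implies $\operatorname{dist}(x_k,\mathrm F(T))\to0$; compare [7, 13]. The mapping $I-T$ is *demiclosed at* $0$ if $x_k-Tx_k\to0$ and $x_k\rightharpoonup x$ imply $Tx=x$.

We call a sequence $\{S_n\}$ of self-mappings of $C$ *subordinate to $T$* if there are $c_1,c_2>0$ such that

$$\|S_nx-x\|\le c_1\|Tx-x\|,\qquad \|S_nx-z\|^2\le\|x-z\|^2-c_2\|Tx-x\|^2 \tag{2.2}$$

for all $n\in\mathbb N$, $x\in C$ and $z\in\mathrm F(T)$. An example is $S_n=\beta_nI+(1-\beta_n)T$, where $T$ is quasinonexpansive and $\{\beta_n\}$ lies in a compact subset of $(0,1)$. If $I-T$ is demiclosed at $0$, a subordinate sequence satisfies the hypotheses of [1, Theorem 3.1] with $F=\mathrm F(T)$. In that case (1.1) converges strongly to the viscosity solution whenever (1.2) holds [1, Corollary 3.3].

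A sequence $\{x_n\}$ has *$k$ fluctuations of size $\varepsilon$* if there are indices $m_1<n_1\le m_2<n_2\le\dots\le m_k<n_k$ with $\|x_{m_i}-x_{n_i}\|\ge\varepsilon$ for every $i$. Let $\mathcal X$ be a family of convergent sequences.

- $\mathcal X$ *converges uniformly* if $\sup_{\{x_m\}\in\mathcal X}\|x_n-\lim_mx_m\|\to0$.
- $\mathcal X$ has *uniformly bounded fluctuations* if, for each $\varepsilon>0$, the number of fluctuations of size $\varepsilon$ is bounded on $\mathcal X$.
- $\mathcal X$ is *uniformly metastable* if, for each $\varepsilon>0$ and $g\colon\mathbb N\to\mathbb N$, there is $N$ with the following property: every member of $\mathcal X$ has an index $n\le N$ such that $\|x_i-x_j\|<\varepsilon$ for all $i,j\in[n,n+g(n)]$. The assignment $(\varepsilon,g)\mapsto N$ is a *rate of metastability*.

The first property clearly implies the second. The second implies the third, as one sees from the intervals $[n_k,n_{k+1}]$ with $n_1=1$ and $n_{k+1}=n_k+g(n_k)$. See [15] for a comparison of these notions.

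**Lemma 2.1.** *Let $\{y_n\}$ be a sequence in a Hilbert space which is not Cauchy. Suppose that $\mathcal X$ has members $\{x_n^k\}_n$ such that $\|x_i^k-x_j^k\|\to\|y_i-y_j\|$ as $k\to\infty$ for all $i,j$. Then $\mathcal X$ is not uniformly metastable.*

*Proof.* There are $\varepsilon>0$ and $g$ with $\|y_{n+g(n)}-y_n\|>\varepsilon$ for all $n$. Given $N$, the same inequality holds for $\{x^k_n\}_n$ and all $n\le N$ once $k$ is large. □

The next lemma is the Kirszbraun–Valentine theorem [23], followed by a metric projection.

**Lemma 2.2.** *Let $E\subset H$, and let $K\subset H$ be nonempty, closed and convex. Every nonexpansive mapping of $E$ into $K$ extends to a nonexpansive mapping of $H$ into $K$.*

We also need a quantitative form of the monotonicity argument used in [1, Lemma 5.1].

**Lemma 2.3.** *Let $T\colon C\to C$ be an $\eta$-Lipschitz continuous pseudo-contraction. If $\|a-Ta\|\le\delta$ for all $a$ in a set $E\subset C$, then $\|x-Tx\|^2\le4(1+\eta)R\delta$ for all $x\in\overline{\operatorname{conv}}\,E$. In particular, $\mathrm F(T)$ is closed and convex.*

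*Proof.* Put $A=I-T$, $t=1/(2+2\eta)$ and $y=x-tAx\in C$. For $a\in E$, monotonicity gives $\langle Ay,a-y\rangle\le\langle Aa,a-y\rangle\le R\delta$. Hence $\langle Ay,x-y\rangle\le R\delta$. Since $\|Ay-Ax\|\le\|Ax\|/2$, we have $\langle Ay,x-y\rangle=t\langle Ay,Ax\rangle\ge t\|Ax\|^2/2$. □

Let $\{e_k\}$ be the standard basis of $\ell^2$ and $\Sigma=\overline{\operatorname{conv}}\{0,e_1,e_2,\dots\}$. Genel and Lindenstrauss [10] showed that Mann's iteration need not converge strongly; see also [5, 6]. We use their idea of turning slowly through the coordinate directions. Our version must work for prescribed parameters and must stay inside $\Sigma$.

**Lemma 2.4.** *There exist a nonexpansive mapping $h\colon\Sigma\to\Sigma$ and $y_1\in\Sigma$ such that the sequence given by*

$$y_{n+1}=\alpha_nh(y_n)+(1-\alpha_n)y_n \tag{2.3}$$

*is not Cauchy.*

*Proof.* Put $\phi_k=\pi/2^{k+1}$. List the unit vectors

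$$\cos(j\phi_k)e_k+\sin(j\phi_k)e_{k+1}\qquad(k\in\mathbb N,\ 0\le j<2^k)$$

as $d_1,d_2,\dots$, in the lexicographic order of $(k,j)$. Define $q_1=e_1/2$ and $q_{i+1}=\langle q_i,d_{i+1}\rangle d_{i+1}$. Then $q_i\in\Sigma$, and $\|q_i\|$ decreases to

$$r_*=\frac12\prod_k(\cos\phi_k)^{2^k}>0.$$

Set $K_i=\overline{\operatorname{conv}}\{q_j:j\ge i\}$.

Write $d_{i+1}=\cos t\,e_k+\sin t\,e_{k+1}$ with $0<t\le\pi/2$. Then $q_i-q_{i+1}$ is a positive multiple of $\nu=\sin t\,e_k-\cos t\,e_{k+1}$. We have $\langle\nu,q_{i+1}\rangle=0$ and $\langle\nu,d_j\rangle\le0$ for all $j>i$. By (2.1),

$$P_{K_{i+1}}x=q_{i+1}\qquad(x\in[q_i,q_{i+1}]). \tag{2.4}$$

We now choose $\delta_i\in(0,2^{-i})$ for $i\ge2$ and integers $1=N_1<N_2<\cdots$. The mapping

$$h_k=I-\sum_{i=2}^k\delta_i(I-P_{K_i})$$

is a convex combination of $I$ and projections, so it is a nonexpansive self-mapping of $\Sigma$. Let $\{y_n^k\}_n$ be the sequence (2.3) for $h_k$ with initial point $q_1$. We require that

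$$\|y^k_{N_i}-q_i\|<r_*/4\qquad(i\le k). \tag{2.5}$$

This holds for $k=1$. Assume it for $k$. Finitely many iterates depend continuously on the mapping in the supremum norm. Thus, if $\delta_{k+1}$ is small enough, the $k$ inequalities (2.5) also hold for $\{y^{k+1}_n\}_n$.

Start a second sequence for $h_{k+1}$ from the point $q_k$ at time $N_k$. Since $h_k=I$ on $K_k$, (2.4) shows that this sequence stays in $[q_k,q_{k+1}]$. Its distance to $q_{k+1}$ is multiplied by $1-\alpha_n\delta_{k+1}$ at step $n$, so it converges to $q_{k+1}$. The distance between two sequences for $h_{k+1}$ does not increase. Hence

$$\limsup_n\|y_n^{k+1}-q_{k+1}\|\le\|y_{N_k}^{k+1}-q_k\|<r_*/4,$$

and $N_{k+1}$ can be chosen.

Let $h$ be the uniform limit of $\{h_k\}$ and let $y_1=q_1$. Then $\|y_{N_i}-q_i\|\le r_*/4$ for all $i$. Since $\{q_i\}$ has an orthogonal subsequence with norms at least $r_*$, the sequence $\{y_n\}$ is not Cauchy. □

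## 3. Main results

**Theorem 3.1.** *Let $T\colon C\to C$ be a Lipschitz continuous pseudo-contraction with $F=\mathrm F(T)\ne\emptyset$, let $\{S_n\}$ be subordinate to $T$, and let $\theta\in(0,1)$. Let $\mathcal X$ be the family of all sequences (1.1), where $x_1\in C$ and $f$ is a $\theta$-contraction with respect to $F$. Let $\mathcal X_1$ be the subfamily for which $f$ is also nonexpansive. Then the following are equivalent:*

1. *$T$ is regular;*
2. *$\mathcal X$ converges uniformly;*
3. *$\mathcal X$ has uniformly bounded fluctuations;*
4. *$\mathcal X_1$ is uniformly metastable.*

*Proof.* The implications (2) ⇒ (3) ⇒ (4) were noted in Section 2.

We first prove (1) ⇒ (2). Let $\varepsilon>0$. By regularity, there is $\delta>0$ such that $\|x-Tx\|<\delta$ implies $\operatorname{dist}(x,F)<\varepsilon$. Therefore

$$\operatorname{dist}(x,F)\le\varepsilon+R\delta^{-2}\|x-Tx\|^2\qquad(x\in C).$$

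Take a member of $\mathcal X$ with viscosity solution $w$, and put $s_n=\|x_n-w\|^2$ and $r_n=\|x_n-Tx_n\|$. By (2.1), $\langle f(w)-w,y-w\rangle\le R\operatorname{dist}(y,F)$ for $y\in C$. Since $\operatorname{dist}(S_nx_n,F)\le\operatorname{dist}(x_n,F)$, it follows that

$$\langle f(x_n)-w,S_nx_n-w\rangle\le\theta s_n+R\varepsilon+R^2\delta^{-2}r_n^2.$$

Expanding $s_{n+1}$ and using (2.2), we obtain

$$s_{n+1}\le(1-\alpha_n)^2(s_n-c_2r_n^2)+2\alpha_n\bigl(\theta s_n+R\varepsilon+R^2\delta^{-2}r_n^2\bigr)+\alpha_n^2R^2.$$

Choose $n_0$ such that $\alpha_n\le\min\{1/2,\ \varepsilon/R,\ c_2\delta^2/(8R^2)\}$ for $n\ge n_0$. For these $n$,

$$s_{n+1}\le\bigl(1-2(1-\theta)\alpha_n\bigr)s_n+4\alpha_nR\varepsilon,$$

and hence

$$s_n\le R^2\prod_{k=n_0}^{n-1}\bigl(1-2(1-\theta)\alpha_k\bigr)+\frac{2R\varepsilon}{1-\theta}.$$

The right-hand side does not depend on $f$ or $x_1$, and the product tends to $0$. This proves (2).

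We next suppose that $T$ is not regular and disprove (4). The plan is to find almost similar copies of $\Sigma$ which consist of approximate fixed points and stay away from $F$, and to run the example of Lemma 2.4 on them.

There are $\varepsilon_0\in(0,R]$ and $a_k\in C$ with $a_k-Ta_k\to0$ and $\operatorname{dist}(a_k,F)\ge\varepsilon_0$. After passing to a subsequence and translating all the data, we may assume that $a_k\rightharpoonup0$. Then $0$ lies in the closed convex hull of every tail of $\{a_k\}$, so $0\in F$ by Lemma 2.3. Thus we may assume that $\|a_k\|\to r>0$. Passing to a further subsequence, we may also assume that

$$\sum_i\bigl|\|a_i\|^2-r^2\bigr|+\sum_{i\ne j}|\langle a_i,a_j\rangle|<\infty. \tag{3.1}$$

Put $C_k=\overline{\operatorname{conv}}\{a_j:j\ge k\}$. Then $0\in C_k$, and Lemma 2.3 gives

$$\omega_k:=\sup_{x\in C_k}\|x-Tx\|\to0.$$

By (3.1), the formula $V_ky=\sum_i\langle y,e_i\rangle a_{k+i}$ defines a bounded linear operator of $\ell^2$ into $H$. Moreover, for large $k$ there are $t_k\in(0,1)$ with $t_k\to1$ such that

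$$t_kr\|y\|\le\|V_ky\|\le t_k^{-1}r\|y\|\qquad(y\in\ell^2). \tag{3.2}$$

Set

$$s=\frac{\theta\varepsilon_0}{4R},\qquad\iota_k(y)=(1-s)a_k+sV_ky,\qquad\Sigma_k=\iota_k(\Sigma).$$

Since $V_k(\Sigma)\subset C_k$, the set $\Sigma_k$ is a closed convex subset of $C_k$. Its diameter is at most $sR=\theta\varepsilon_0/4$, and each of its points is within $sR$ of $a_k$. Consequently, its distance from

$$W=\{x\in C:\operatorname{dist}(x,F)\le\varepsilon_0/2\}$$

is at least $\varepsilon_0/4$.

Let $h$ and $\{y_n\}$ be as in Lemma 2.4. Define $f_k\colon\Sigma_k\cup W\to\Sigma_k$ by

$$f_k(\iota_k(y))=\iota_k\bigl(t_k^2h(y)\bigr)\quad(y\in\Sigma),\qquad f_k(x)=\iota_k(0)\quad(x\in W).$$

This mapping is nonexpansive on $\Sigma_k$ by (3.2). It is nonexpansive on the union because the distance between the two sets is at least the diameter of $\Sigma_k$. Extend it by Lemma 2.2 to a nonexpansive mapping $f_k\colon C\to\Sigma_k$.

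Let $z\in F$ and $x\in C$. If $x\in W$, then $f_k(x)=f_k(z)$. Otherwise

$$\|f_k(x)-f_k(z)\|\le\theta\varepsilon_0/4\le\theta\|x-z\|.$$

Thus $f_k$ is a $\theta$-contraction with respect to $F$.

Let $\{x_n^k\}_n\in\mathcal X_1$ be the sequence (1.1) for $f_k$ with $x_1^k=\iota_k(y_1)$. Put $\Delta_n^k=\|x_n^k-\iota_k(y_n)\|$, and let $\eta$ be a Lipschitz constant of $T$. Then

$$\begin{aligned}
\|f_k(x_n^k)-\iota_k(h(y_n))\|&\le\Delta_n^k+(1-t_k^2)R,\\
\|S_nx_n^k-x_n^k\|&\le c_1\bigl(\omega_k+(1+\eta)\Delta_n^k\bigr).
\end{aligned}$$

Since $\iota_k$ is affine, comparison of (1.1) with (2.3) yields

$$\Delta_{n+1}^k\le\bigl(1+c_1(1+\eta)\bigr)\Delta_n^k+c_1\omega_k+(1-t_k^2)R.$$

As $\Delta_1^k=0$, induction shows that $\Delta_n^k\to0$ as $k\to\infty$ for each $n$. By (3.2), $\|x_i^k-x_j^k\|\to sr\|y_i-y_j\|$ for all $i,j$. Lemma 2.1, applied to $\{sry_n\}$, shows that (4) fails. □

It is observed in [1, Remark 5.6] that convergence survives if the pseudo-contractive inequality is imposed only at fixed points and $I-T$ is demiclosed at $0$. The dichotomy does not survive this change.

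**Example 3.2.** Let $C$ be the closed unit ball of $\ell^2$, and put

$$\psi(x)=\min\Bigl\{1,\ \inf_k\bigl(\|x-e_k\|+1/k\bigr)\Bigr\},\qquad Tx=(1-\psi(x))x,\qquad S_n=\frac{I+T}2.$$

If $\psi(z_j)\to0$, then $z_j\rightharpoonup0$ and $\|z_j\|\to1$. It follows that $\mathrm F(T)=\{0\}$ and that $I-T$ is demiclosed at $0$. Also, $T$ is Lipschitz continuous and quasinonexpansive. We show that (3) of Theorem 3.1 holds and (2) fails.

If $f\equiv e_k$ and $x_1=e_k$, then $\|x_n-e_k\|\to0$ as $k\to\infty$ for each $n$, although $x_n\to0$ for each $k$. Thus (2) fails.

Now take any member of $\mathcal X$ and put $b_n=1-\|x_n\|$. Then

$$b_{n+1}\ge(1-\alpha_n)\bigl(b_n+\tfrac12\psi(x_n)(1-b_n)\bigr),\qquad\psi(x_n)\ge b_n.$$

Fix $\varepsilon\in(0,1/4)$ and $n_0$ such that $\alpha_n\le\varepsilon/8$ for $n\ge n_0$. Let $m$ be the first index with $m\ge n_0$ and $\psi(x_m)\ge\varepsilon$. For $n_0\le n<m$ we have $\|x_{n+1}-x_n\|<\varepsilon$, so these $x_n$ all lie within $\varepsilon$ of the same $e_k$. Next, $b_{m+1}\ge\varepsilon/4$, and

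$$b_{n+1}\ge(1+\varepsilon/4)\min\{b_n,1-\varepsilon\}\qquad(n>m).$$

Hence $\|x_n\|\le\varepsilon$ for $n\ge m+M$, where $M$ depends only on $\varepsilon$. The sequence therefore has at most $n_0+M$ fluctuations of size $3\varepsilon$.

## 4. Applications to a pseudo-contraction and a split feasibility problem

Let $T\colon C\to C$ be an $\eta$-Lipschitz continuous pseudo-contraction with $\mathrm F(T)\ne\emptyset$. Following [1, Section 5], put

$$U_n=\lambda_nT\bigl(\mu_nT+(1-\mu_n)I\bigr)+(1-\lambda_n)I,$$

where $\inf_n\lambda_n>0$, $\lambda_n\le\mu_n$ and $\sup_n\mu_n<1/(1+\sqrt{1+\eta^2})$. By [1, Theorem 5.4], the sequence (1.1) with $S_n=U_n$ converges strongly for every contraction $f$. The next result shows that the Lipschitz constant $1$ in Theorem 3.1(4) cannot be lowered.

**Theorem 4.1.** *Let $T$ and $U_n$ be as above, $\theta\in(0,1)$ and $\kappa>0$. Consider the sequences (1.1) with $S_n=U_n$, where $x_1\in C$ and $f$ is a $\kappa$-Lipschitz continuous $\theta$-contraction with respect to $\mathrm F(T)$. This family is uniformly metastable if and only if $\kappa<1$ or $T$ is regular.*

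*Proof.* We have $\|U_nx-x\|\le(1+\eta)\|Tx-x\|$. Ishikawa's inequality [11] (see [1, Lemma 5.2]) states that

$$\|U_nx-z\|^2\le\|x-z\|^2-\lambda_n\mu_n(1-2\mu_n-\mu_n^2\eta^2)\|x-Tx\|^2$$

for $x\in C$ and $z\in\mathrm F(T)$. Thus $\{U_n\}$ is subordinate to $T$. Theorem 3.1 settles the case where $T$ is regular and the case where $\kappa\ge1$.

For $\kappa<1$ we use the compactness argument of Avigad and Iovino [4]. Suppose that uniform metastability fails for some $\varepsilon$ and $g$. For each $k$, choose a member $\{x_n^k\}_n$, generated by some $f_k$, whose terms on $[n,n+g(n)]$ form a set of diameter at least $\varepsilon$ for every $n\le k$.

Form the Hilbert space ultrapower of $H$ along a free ultrafilter on $\mathbb N$. The classes of sequences in $C$ form a bounded closed convex set. On this set, $T$ induces an $\eta$-Lipschitz continuous pseudo-contraction with a fixed point, and $\{f_k\}$ induces a $\kappa$-contraction. The classes $\tilde x_n$ of $(x_n^k)_k$ satisfy the corresponding iteration, so they converge by [1, Theorem 5.4]. But they have diameter at least $\varepsilon$ on every interval $[n,n+g(n)]$, which is a contradiction. □

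The linear equation $Lz=b$ is the simplest case of the split feasibility problem [1, Problem 4.1]. Here uniform metastability fails exactly when the equation is ill-posed.

**Corollary 4.2.** *Let $L\ne0$ be a bounded linear operator of $H$ into a Hilbert space. Let $C$ be a closed ball of positive radius centered at a solution $z_0$ of $Lz=b$. Put $Sx=x-\lambda L^*(Lx-b)$ for $x\in C$, where $0<\lambda<1/\|L\|^2$, and let $\theta\in(0,1)$. For $S_n=T=S$, each of the conditions (2)–(4) of Theorem 3.1 holds if and only if $L$ has closed range.*

*Proof.* The mapping $S$ is firmly nonexpansive and maps $C$ into itself, so (2.2) holds with $c_1=c_2=1$. For $x\in C$,

$$\operatorname{dist}(x,\mathrm F(S))=\operatorname{dist}(x-z_0,\ker L),\qquad x-Sx=\lambda L^*L(x-z_0).$$

Hence $S$ is regular if and only if $L^*L$ is bounded below on $(\ker L)^\perp$. This is equivalent to closedness of the range of $L$. □

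## 5. Lower bound for arbitrary methods

A *method* acts on a pair $(T,f)$ of self-mappings of $C$. It produces queries $p_n\in C$ and outputs $x_n\in H$, where $p_n$ and $x_n$ are prescribed functions of the earlier answers $(Tp_i,f(p_i))$, $i<n$. These functions need not be continuous or computable. An algorithm that makes finitely many evaluations per step is included, by repeating its last output between steps.

We call a method *universal* if its outputs converge weakly to the viscosity solution for every nonexpansive $T$ with $\mathrm F(T)\ne\emptyset$ and every contraction $f$, whatever the contraction constant. For example, (1.1) with a fixed $x_1$ and $S_n=(I+T)/2$ is universal.

Through the proof of Theorem 5.3, $H$ is infinite-dimensional and $C$ is its closed unit ball. We construct $T$ while the method is running, in the manner of the resisting oracles of Nemirovsky and Yudin [18]. The answers must never reveal an exact fixed point.

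A *table* is a nonexpansive mapping $\tau\colon E\to C$, where $E\subset C$ is finite. Put

$$O(\tau)=\{z\in H:\|\tau p-z\|<\|p-z\|\text{ for all }p\in E\}.$$

This set is convex and disjoint from $E$. It is invariant under translation by vectors orthogonal to $E\cup\tau(E)$.

**Lemma 5.1.** *Let $\tau$ be a table, $w\in O(\tau)$, $\|w\|<1$, $b\in H\setminus\{0\}$ and $\delta>0$. Then $\tau$ extends to a table $\tau'$ such that:*

1. *$O(\tau')$ contains every $z\in O(\tau)$ with $\langle b,z-w\rangle\ge0$;*
2. *every fixed point $z$ of a nonexpansive extension of $\tau'$ satisfies $\langle b,z-w\rangle\ge-\delta$.*

*Proof.* Set $\tau'(w-tb)=w$. Since $w\in O(\tau)$ and $\|w\|<1$, this gives a table for all small $t>0$. Both assertions follow, for small $t$, from

$$\|w-tb-z\|^2-\|w-z\|^2=2t\langle b,z-w\rangle+t^2\|b\|^2.\qquad\square$$

**Lemma 5.2.** *Let $\tau$ be a table, $K$ a finite subset of $O(\tau)\cap\operatorname{int}C$, $p\in C$, $X$ a finite-dimensional subspace, and $\delta>0$. Then there are a table $\tau'$ which extends $\tau$ and is defined at $p$, and a vector $u\perp X$ with $\|u\|\le\delta$, such that $K+u\subset O(\tau')\cap\operatorname{int}C$.*

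*Proof.* Let $E$ be the domain of $\tau$. We may assume that $p\notin E$ and that $X$ contains $E$, $\tau(E)$, $K$ and $p$. Take a unit vector $e\perp X$. For small $t\in(0,\delta]$, we have $K+te\subset\operatorname{int}C$, and the mapping equal to $\tau+te$ on $E$ and to $I$ on $K$ is nonexpansive. Extend this mapping to $p$ by Lemma 2.2, with values in $X\oplus\mathbb Re$. Write its value at $p$ as $q+ae$ with $q\in X$. Then

$$\|q-\tau p'\|^2+(a-t)^2\le\|p-p'\|^2,\qquad\|q-z\|^2+a^2\le\|p-z\|^2$$

for $p'\in E$ and $z\in K$.

If $a\ne0$, take $\tau'p=P_Cq$ and $u=0$. If $a=0$, take $\tau'p=P_C(q+te)$ and $u=te$. In the latter case, the first inequality shows that $\tau'$ is a table, and the second gives

$$\|\tau'p-(z+te)\|\le\|q-z\|\le\|p-z\|<\|p-(z+te)\|.$$

The inequalities at the points of $E$ are preserved by translation invariance. □

**Theorem 5.3.** *Let $C$ be the closed unit ball of an infinite-dimensional Hilbert space, let $\theta\in(0,1)$, and fix a universal method. Consider its output sequences on the pairs $(T,f)$ such that $T$ is nonexpansive, $\mathrm F(T)\neq\emptyset$, and $f$ is both a contraction (with any constant) and a $\theta$-contraction with respect to $\mathrm F(T)$. This family is not uniformly metastable. In fact, there is a sequence which is not Cauchy and each of whose initial segments is produced by such a pair.*

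Here uniform metastability is defined as in Section 2. Neither that definition nor Lemma 2.1 uses strong convergence of the members of the family.

*Proof.* We may assume that $\theta\le1/4$. We first describe the viscosity terms. Fix a unit vector $e_0$, write $x'=x-\langle x,e_0\rangle e_0$, and put

$$\Gamma=\bigl\{x\in H:\|x'\|\le\theta\bigl(\tfrac14-\langle x,e_0\rangle\bigr)\bigr\},\qquad Z=\bigl\{z\in C:\langle z,e_0\rangle\ge\tfrac12\bigr\}.$$

The set $\Gamma$ is a closed convex cone with vertex $c=e_0/4$. For $z\in Z$ and $x\in\Gamma$,

$$\langle z-c,x-c\rangle\le\|x'\|-\tfrac14\bigl(\tfrac14-\langle x,e_0\rangle\bigr)\le0,$$

so $P_\Gamma z=c$. We shall choose $e_1,e_2,\dots$ so that $\{e_j\}_{j\ge0}$ is orthonormal, and use the mappings

$$f_i(x)=\sum_{j=1}^i(1-2^{-j})\langle P_\Gamma x,e_j\rangle e_j.$$

Each $f_i$ is a $(1-2^{-i})$-contraction which vanishes on $Z$. For $x\in C$ and $z\in Z$,

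$$\|f_i(x)\|\le\|(P_\Gamma x)'\|\le\theta\|P_\Gamma x-c\|\le\theta\|x-z\|.$$

Thus $f_i$ maps $C$ into $C$ and is a $\theta$-contraction with respect to $Z$. If $x\perp e_i$, the reflection in $e_i^\perp$ preserves both $x$ and $\Gamma$, so $P_\Gamma x\perp e_i$. Hence

$$f_i(x)=f_{i-1}(x)\qquad(x\perp e_i). \tag{5.1}$$

Put $\rho=\theta/16$ and $\xi_i=1/8-2^{-i-3}$. For $i\ge0$ we construct an integer $N_i$, a table $\tau_i$, and a vector $v_i\perp e_0,\dots,e_i$ with $\|v_i\|<\rho$, such that:

(a) when the answers are taken from $\tau_i$ and $f_i$, the queries $p_n$ with $n<N_i$ lie in the domain of $\tau_i$, so that $x_1,\dots,x_{N_i}$ are determined;

(b) $v_i+\xi_{i+1}e_0$ and $v_i+\frac34e_0$ belong to $O(\tau_i)$.

We begin with $N_0=1$, the empty table, $v_0=0$ and $f_0=0$.

Suppose that stage $i-1$ is complete, and write $v=v_{i-1}$. Choose a unit vector $e_i$ orthogonal to $e_0,\dots,e_{i-1}$, to $v$, to $x_{N_{i-1}}$, and to the domain and range of $\tau_{i-1}$. By (5.1), replacing $f_{i-1}$ by $f_i$ changes no earlier answer. Set

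$$w=v+\xi_ie_0+\rho e_i,\qquad K=\bigl\{w,\ v+\xi_{i+1}e_0,\ v+\tfrac34e_0\bigr\}.$$

By (b), convexity and translation invariance, $K\subset O(\tau_{i-1})\cap\operatorname{int}C$. Since $\|w'\|\le\theta/8$, we have $w\in\Gamma$, and therefore

$$b:=w-f_i(w)=v+\xi_ie_0+2^{-i}\rho e_i.$$

For $\xi\ge\xi_{i+1}$,

$$\langle b,v+\xi e_0-w\rangle=\xi_i(\xi-\xi_i)-2^{-i}\rho^2\ge2^{-i-8}-2^{-i}\rho^2\ge0.$$

Choose $\delta>0$ with $\delta<\rho-\|v\|$ and $3\delta<2^{-i}\rho^2/4$. Extend $\tau_{i-1}$ by Lemma 5.1 with these $w$, $b$ and $\delta$. The set $O$ of the new table still contains $K$.

Now let the method run indefinitely. For $n\ge N_{i-1}$, answer the query $p_n$ using $f_i$ and Lemma 5.2. That lemma is applied to the current translate of $K$, with $X=\operatorname{span}\{e_0,\dots,e_i\}$ and tolerance $2^{-n}\delta$. We obtain increasing tables $\sigma_n$ and accumulated translations $u_n\perp X$ such that

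$$K+u_n\subset O(\sigma_n),\qquad\|u_n\|\le\delta,\qquad u_n\to u.$$

In the limit, $\|\sigma_np-(w+u)\|\le\|p-(w+u)\|$ for every $n$ and every $p$ in the domain of $\sigma_n$. By Lemma 2.2, some nonexpansive $T\colon C\to C$ extends all the $\sigma_n$ and fixes $w+u$.

The run just constructed is the run of the method on $(T,f_i)$. Its outputs therefore converge weakly to the viscosity solution $w^*$ of this pair. Since $w+u\in\mathrm F(T)$, (2.1) gives

$$\langle w^*-f_i(w^*),w^*-w\rangle\le\langle w^*-f_i(w^*),u\rangle\le2\delta.$$

Lemma 5.1(2) gives $\langle b,w^*-w\rangle\ge-\delta$. As $f_i$ is a $(1-2^{-i})$-contraction,

$$2^{-i}\|w^*-w\|^2\le\langle w^*-f_i(w^*)-b,\,w^*-w\rangle\le3\delta.$$

Thus $\|w^*-w\|<\rho/2$, and so $\langle w^*,e_i\rangle>\rho/2$. Choose $N_i>N_{i-1}$ with $\langle x_{N_i},e_i\rangle>\rho/2$. Then

$$\|x_{N_i}-x_{N_{i-1}}\|>\rho/2. \tag{5.2}$$

Put $\tau_i=\sigma_{N_i}$ and $v_i=v+u_{N_i}$, and discard the rest of the run. Conditions (a) and (b) hold, which completes stage $i$.

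The stages define a single sequence $\{x_n\}$, and it is not Cauchy by (5.2). Finally, fix $i$ and apply Lemma 5.1 to $\tau_i$ with $w=v_i+\frac34e_0$, $b=e_0$ and $\delta=1/4$. By Lemma 2.2, the resulting table extends to a nonexpansive $T_i\colon C\to C$ which fixes $w$. Then $\emptyset\ne\mathrm F(T_i)\subset Z$, so $f_i$ is a $\theta$-contraction with respect to $\mathrm F(T_i)$. On the pair $(T_i,f_i)$, the first $N_i$ outputs are $x_1,\dots,x_{N_i}$. Lemma 2.1 completes the proof. □

Universality cannot be omitted from Theorem 5.3, as the next theorem shows. Its proof combines the shrinking projection method [21] with the counting of mind changes [15]. The nesting of Banach iterations resembles that in [14]. We do not claim that the bound is optimal.

**Theorem 5.4.** *Let $C$ be a bounded closed convex subset of a Hilbert space with diameter $R>0$, and let $\theta\in(0,1)$. There is a method, depending only on $C$ and $\theta$, with the following property. Suppose that $T\colon C\to C$ is quasinonexpansive, $I-T$ is demiclosed at $0$, and $f$ is a $\theta$-contraction with respect to $F=\mathrm F(T)$. Then the outputs converge strongly to the viscosity solution $w$. For $0<\varepsilon\le R$, they have at most*

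$$\exp\bigl(c_\theta\log^2(2R/\varepsilon)\bigr)$$

*fluctuations of size $\varepsilon$, where $c_\theta$ depends only on $\theta$.*

*Proof.* Put $\varepsilon_j=2^{-j}R$ and fix $v_0\in C$. We first describe a procedure of level $j\in\mathbb N$. Let $\delta=(1-\theta)\varepsilon_j/2$, and let $k$ be the least integer with $\theta^k\le2^{-j-1}$. Initially $D=C$ and $v_i=P_Df(v_{i-1})$ for $1\le i\le k$. One round consists of two steps.

- Compute $q_i=P_Df(v_{i-1})$ for $1\le i\le k$. Then intersect $D$ with all the sets $\{z:\|Tq_i-z\|\le\|q_i-z\|\}$.
- If $\|v_i-P_Df(v_{i-1})\|>\delta$ for some $i$, take the least such $i$ and successively reset $v_l=P_Df(v_{l-1})$ for $l=i,\dots,k$. Call this a restart of order $i$.

The sets $D$ are closed and convex, decrease, and contain $F$. For nonempty closed convex sets $D\subset D'$, (2.1) gives

$$\|x-P_Dx\|^2\ge\|x-P_{D'}x\|^2+\|P_Dx-P_{D'}x\|^2. \tag{5.3}$$

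Hence a restart of order $i$ increases $\|f(v_{i-1})-v_i\|^2$ by more than $\delta^2$. At most $R^2/\delta^2$ restarts of order $i$ can therefore occur without an intervening restart of lower order. By induction on the order, the total number of restarts is at most

$$(1+R^2/\delta^2)^k\le\exp(cj^2),$$

where $c$ depends only on $\theta$.

After the last restart, the points $v_i$ no longer change. By (5.3), the points $q_i$ of successive rounds converge to a point $q$, which lies in every $D$. Thus $\|Tq_i-q\|\le\|q_i-q\|\to0$, and demiclosedness gives $q\in F$. Since $F\subset D$, we have $q=P_Ff(v_{i-1})$. As no further restart occurs,

$$\|v_i-w\|\le\delta+\|P_Ff(v_{i-1})-P_Ff(w)\|\le\delta+\theta\|v_{i-1}-w\|.$$

So the final value of $v_k$ satisfies $\|v_k-w\|\le\delta/(1-\theta)+\theta^kR\le\varepsilon_j$.

We now combine the levels. Let $y_n^j$ be the value of $v_k$ after $n$ rounds at level $j$. Put $z_n^0=v_0$, and let $z_n^j$ be the projection of $y_n^j$ onto the closed ball of radius $3\varepsilon_j$ about $z_n^{j-1}$. The output is $x_n=z_n^n$, which requires finitely many evaluations. By construction,

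$$\|x_n-z_n^J\|\le3\varepsilon_J\qquad(n\ge J). \tag{5.4}$$

Fix $J$. For large $n$, we have $\|y_n^j-w\|\le\varepsilon_j$ for all $j\le J$, and induction on $j$ gives $z_n^j=y_n^j$. Hence $\limsup_n\|x_n-w\|\le4\varepsilon_J$, and $x_n\to w$.

Lastly, let $J$ be the least integer with $6\varepsilon_J<\varepsilon$. If $J\le m<n$ and $\|x_m-x_n\|\ge\varepsilon$, then $z_m^J\ne z_n^J$ by (5.4). Some level $j\le J$ must then restart in one of the rounds $m+1,\dots,n$. The number of fluctuations of size $\varepsilon$ is therefore at most $J+\sum_{j\le J}\exp(cj^2)$. Since $J\le\log_2(12R/\varepsilon)$, the stated bound follows. Repeating outputs between evaluations does not change this number. □
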